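# When Does Bregman Iterative Scaling Converge for Continuous Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative scaling fits a joint model to several partial views of the data. For continuous variables, each view imposes infinitely many constraints. We study convergence to the minimum Bregman divergence solution, assuming that the constraints can be met at finite divergence. For the Kullback-Leibler divergence, and for Bregman divergences comparable to it, we prove convergence for any finite number of marginal constraints. In particular, iterative proportional fitting converges in total variation on every standard Borel space, with no further condition on the reference measure. With two views and solvable steps, convergence holds for every Bregman divergence that satisfies a growth condition, even when the features carry signs. With three views, the sequential algorithm can stay away from the solution forever. This happens for the Bernoulli entropy with plain marginals, and for the generalized Kullback-Leibler and Itakura-Saito divergences with signed features. For smooth jointly convex divergences whose generator has derivative onto $\mathbb R$, this determines exactly when sequential scaling with signed features always converges.

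**Index Terms** — Bregman divergence, iterative scaling, iterative proportional fitting, backward projection, additive models, backfitting.

## 1 Introduction

Many learning problems ask for the model that is closest to a default, in a Bregman divergence, among those that satisfy linear constraints. Iterative scaling is a standard way to compute it [9]. Wang and Schuurmans [21] brought this framework to continuous latent variable models. Their AM-IS algorithm combines a backward projection, which matches the marginal of an observed variable, with an inner scaling loop, which fits an additive model with finitely many features.

The natural features of a discrete variable are the indicators of its values. For a continuous variable, their counterpart is the set of all functions of that variable. Each scaling correction is then itself a backward projection onto a marginal constraint, and the compactness behind the discrete convergence proofs is lost. We ask whether the loop still finds the minimum divergence model.

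For the quadratic divergence it does, by Halperin's theorem [13]. This depends on the constraints being affine, since projections onto convex sets need not converge in norm [3, 15]. General results on Bregman iterations in infinite dimensions give weak convergence, under weak continuity or uniqueness hypotheses [5].

For the Kullback-Leibler (KL) divergence, the loop is iterative proportional fitting [10], whose continuous version goes back to Kullback [16]. Csiszár [8] proved convergence on finite spaces and left the general case open. For two marginals, the joint distributions are known to converge under additional conditions on the reference kernel [12, 18, 20], while the marginals converge without them [17]. Several marginals, and other convex regularizers, have been treated for bounded costs over a product measure [6, 11]. We know of no earlier result for an arbitrary reference measure and arbitrary overlapping marginals.

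Assuming throughout that the constraints can be met at finite divergence, we prove the following.

- With **two views**, scaling converges under a growth condition on the divergence, whenever its steps are solvable. The features may carry signs (Theorem 1).
- With **any finite number of marginals**, scaling converges for every divergence comparable to KL (Theorem 2). This answers the convergence question for iterative proportional fitting on standard Borel spaces.
- With **three views**, sequential scaling can fail, from a bounded start and with a constant solution (Theorem 3). This leads to a classification of the smooth jointly convex divergences with derivative onto $\mathbb R$, for signed features (Theorem 4).

Theorems 1 and 2 cover both the sequential update and the parallel update of [9, 21].

Two ingredients are borrowed. Theorem 1 uses the classical fact that order-preserving maps commuting with constants are nonexpansive in the supremum norm [7]. Earlier analyses rest on bounds for the dual iterates [6, 11, 19]. Here these iterates may be unbounded, and we bound the difference between two runs instead. Theorem 2 selects good times as Boyle and Dykstra [4] did in Hilbert space. Its new step is to discard the small part of an iterate on which some marginal is too large.

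## 2 The MB principle with several views

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$, and write $E$ for expectation under $\mu$. Let $\phi$ be differentiable and strictly convex on an open interval $I$, extended to the endpoints by its limits. Put $\psi=(\phi')^{-1}$, let $\phi^*$ be the convex conjugate, and define

$$\Delta(p;q)=\phi(p)-\phi(q)-\phi'(q)(p-q),\qquad B(p;q)=E\,\Delta(p;q).$$

Thus $\Delta(p;\psi(\theta))=\phi(p)+\phi^*(\theta)-p\theta$ is convex in $\theta$, with derivative $\psi(\theta)-p$.

A *view* is a measurable map $Y_i$ from $\mathcal X$ to a standard Borel space, together with a measurable sign $\sigma_i:\mathcal X\to\{-1,0,1\}$. Its features are the functions $\sigma_i\,u(Y_i)$. Conditional expectations given $Y_i$ are taken with respect to a regular conditional distribution.

An *instance* consists of $m$ views, a default model $q_0$ with values in $I$, and a target $\bar p\in L^1(\mu)$ with values in $\bar I$, such that

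$$B(\bar p;q_0)<\infty .$$

The $i$th constraint set is

$$\mathcal M_i=\{p\in L^1(\mu):\ p\in\bar I \text{ a.e.},\ \ E[\sigma_i(p-\bar p)\mid Y_i]=0\}.$$

When $\sigma_i\equiv1$, this is the marginal constraint of [21], with $Y_i$ observed and the rest of $x$ latent. We call $p$ *feasible* if it lies in every $\mathcal M_i$ and $B(p;q_0)<\infty$.

**MB principle.** Choose the feasible $p^*$ that minimizes $B(p;q_0)$. ∎

Put $\theta_0=\phi'(q_0)$. The *additive models* are $q_u=\psi(\theta_0+u)$, where $u$ ranges over

$$\mathcal U=\Big\{\sum_{i=1}^m\sigma_iu_i(Y_i):\ u_1,\dots,u_m\text{ bounded and measurable}\Big\}.$$

We use two conditions on $\phi$.

- **(G)** $\phi'(I)=\mathbb R$, and there is a finite nondecreasing $\omega$ with $\omega(0+)=0$ such that $|\psi(\theta+a)-\psi(\theta)|\le\omega(|a|)(1+|\psi(\theta)|)$ for all $\theta,a$.
- **(K)** $I=(0,\infty)$, $\phi\in C^2$, and $\lambda^{-1}\le t\phi''(t)\le\lambda$ for some $\lambda\ge1$.

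By Gronwall's inequality, (G) holds whenever $\phi'(I)=\mathbb R$ and $1/\phi''(t)\le C(1+|t|)$. In particular, (K) implies (G).

**Examples**

1. $\phi(t)=t\log t$ gives the generalized KL divergence and satisfies (K).
2. $\phi(t)=|t|^r$ on $\mathbb R$ satisfies (G) for every $r>1$.
3. $\phi(t)=-\log t$ gives the Itakura-Saito distortion and satisfies neither condition.
4. $\phi(t)=t\log t+(1-t)\log(1-t)$ gives the Bernoulli entropy and satisfies (G).

**Iterative scaling (IS) algorithm**

*Initialization:* $p_0=q_0$.

*Iterative step:* Given $p_{k-1}=\psi(\theta_{k-1})$, find functions $\alpha_{k,i}$ of $Y_i$ such that

$$p_{k,i}=\psi(\theta_{k-1}+\sigma_i\alpha_{k,i})\quad\text{satisfies}\quad E[\sigma_i(p_{k,i}-\bar p)\mid Y_i]=0. \tag{1}$$

Then set

$$\theta_k=\theta_{k-1}+\sum_i w_{k,i}\,\sigma_i\alpha_{k,i},\qquad p_k=\psi(\theta_k).$$

In the *sequential* update, $w_{k,i}=1$ for $i\equiv k\pmod m$, and the other weights are zero. In the *parallel* update, $w_{k,i}=1/m$. Only corrections with positive weight are computed. ∎

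For discrete views with nonzero signs, the parallel update is the one in Lemma 6 of [21].

On fibers of $Y_i$ where $\sigma_i$ vanishes almost surely, we put $\alpha_{k,i}=0$. On the other fibers, under (G), the conditional mean in (1) is a continuous, strictly increasing function of the correction. If $\bar p\in I$ almost everywhere, it takes both signs, so (1) has a unique finite solution.

Under (K) with all $\sigma_i\equiv1$, we allow $\bar p$ to vanish. We put $\alpha_{k,i}=-\infty$ where $E[\bar p\mid Y_i]=0$, with the conventions $\psi(-\infty)=0$, $0\cdot\infty=0$, $\Delta(0;0)=0$, and $\Delta(p;0)=\infty$ for $p>0$. On the remaining fibers, (1) has a finite solution as long as $B(\bar p;p_{k-1})<\infty$. Lemma 2 shows that this property persists.

## 3 Preliminaries: Backward projections and additive models

This section assumes (G). We first need a substitute for Pinsker's inequality.

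**Lemma 1.** *For $p\in\bar I$, $q\in I$ and $\eta>0$,*

$$|q-p|\le\omega(\eta)(1+|p|)+\frac{1+\omega(\eta)}{\eta}\,\Delta(p;q).$$

*Proof.* Suppose $q=\psi(\theta)>p$; the other case is symmetric. Let $q'=\max\{p,\psi(\theta-\eta)\}$. Then

$$\Delta(p;q)=\int_{-\infty}^{\theta}(\psi(s)-p)_+\,ds\ge\eta\,(q'-p).$$

By (G), $q-q'\le\omega(\eta)(1+|q'|)$. Also $|q'|\le|p|+\Delta(p;q)/\eta$. Adding the bounds on $q'-p$ and $q-q'$ proves the claim. ∎

Consequently, a bound on $B(\bar p;q)$ gives a bound on $\|q\|_1$. Moreover, if $B(f_n;g_n)\to0$ and $\|f_n\|_1$ is bounded, then $\|f_n-g_n\|_1\to0$.

For a run of IS, write

$$\varepsilon_{k,i}=B(p_{k,i};p_{k-1}),\qquad \varepsilon_k=\sum_iw_{k,i}\varepsilon_{k,i}.$$

**Lemma 2. (Three points property)** *For every feasible $p$,*

$$B(p;p_{k-1})=B(p;p_{k,i})+\varepsilon_{k,i},\qquad B(p;p_k)\le B(p;p_{k-1})-\varepsilon_k. \tag{2}$$

*Hence $\sum_k\varepsilon_k<\infty$. Furthermore, for every $i$,*

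$$d_{n,i}:=\big\|E[\sigma_i(p_n-\bar p)\mid Y_i]\big\|_1\to0 .$$

*Proof.* Inductively, $B(p;p_{k-1})<\infty$, so $p_{k-1}\in L^1$. Pointwise,

$$\Delta(p;p_{k-1})=\Delta(p;p_{k,i})+\Delta(p_{k,i};p_{k-1})+(p-p_{k,i})\sigma_i\alpha_{k,i}. \tag{3}$$

In the extended case of Section 2, this also holds where $p_{k,i}=0$, because $p=0$ there. Given $Y_i$, the last term is integrable by (G), and it has mean zero by (1). The other terms are nonnegative. Taking conditional and then total expectations gives the identity in (2). The inequality follows from convexity in $\theta$.

By Lemma 1, all $p_k$ and $p_{k,i}$ are bounded in $L^1$. Note that $d_{n,i}\le\|p_n-p'\|_1$ for any $p'\in\mathcal M_i$. For the parallel update, take $p'=p_{n+1,i}$ and use $\varepsilon_{n+1,i}\le m\varepsilon_{n+1}\to0$. For the sequential update, one of $p_{n-m+1},\dots,p_n$ lies in $\mathcal M_i$, and $B(p_k;p_{k-1})=\varepsilon_k\to0$. Lemma 1 gives $d_{n,i}\to0$ in both cases. ∎

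The next lemma is a form of standard convex duality. We prove it to show that no constraint qualification is needed.

**Lemma 3.** *The MB principle has a unique solution $p^*$, and $\inf_{u\in\mathcal U}B(p^*;q_u)=0$.*

*Proof.* By (G), the convex function $H(u)=B(\bar p;q_u)$ is finite on $\mathcal U$. Put $\gamma=H-\inf H$. For $0<s<1$ and $v=(1-s)u'+su$, direct expansion gives

$$\begin{aligned}(1-s)B(q_v;q_{u'})+sB(q_v;q_u)&=(1-s)H(u')+sH(u)-H(v)\\&\le(1-s)\gamma(u')+s\gamma(u).\end{aligned} \tag{4}$$

Choose $u_n$ with $\gamma(u_n)\le n^{-2}$. Lemma 1 and (4) with $s=1/2$ show that $q_{u_n}$ is Cauchy in $L^1$. Call its limit $p^*$.

Now fix $u$, and apply (4) with $u'=u_n$ and $s=1/n$. Then $B(q_v;q_{u_n})\to0$, so $q_v\to p^*$ in $L^1$. Also $B(q_v;q_u)\le 1/n+\gamma(u)$. Fatou's lemma gives

$$B(p^*;q_u)\le\gamma(u).$$

Hence $B(p^*;q_0)<\infty$, and the infimum in the statement is zero.

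For $v\in\mathcal U$ with $|v|\le1$ and $s>0$, condition (G) gives

$$-n^{-2}\le H(u_n+sv)-H(u_n)\le sE[(q_{u_n}-\bar p)v]+s\,\omega(s)(1+\|q_{u_n}\|_1).$$

Let $n\to\infty$, divide by $s$, and let $s\to0$. Applying the result to $\pm v$ gives $E[(p^*-\bar p)v]=0$. So $p^*$ is feasible.

Finally, $B(p;q_u)-B(p;q_0)$ is the same for all feasible $p$. Therefore

$$B(p;q_0)-B(p^*;q_0)=B(p;q_u)-B(p^*;q_u)\ge-B(p^*;q_u).$$

Taking the supremum over $u$ shows that $p^*$ is a minimizer. Strict convexity gives uniqueness. ∎

## 4 Convergence of iterative scaling

By Lemma 2, $B(p^*;p_n)$ is nonincreasing. To show that it tends to zero, it suffices by Lemma 3 to bound its limit by $B(p^*;q_u)$ for each fixed $u\in\mathcal U$.

**Theorem 1. (Two views)** *Let $m=2$ and assume (G). Suppose that (1) has a finite solution at every step, as it does when $\bar p\in I$ almost everywhere. Then, for either update, $B(p^*;p_n)\to0$ and $\|p_n-p^*\|_1\to0$.*

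*Proof.* Fix $u=\sigma_1u_1+\sigma_2u_2\in\mathcal U$ with $|u_1|,|u_2|\le M$. Run the same algorithm from $\tilde\theta_0=\theta_0+u$. We claim that this second run is well defined, and that at every step

$$\tilde\theta_k-\theta_k=\sigma_1b_1(Y_1)+\sigma_2b_2(Y_2)\quad\text{for some } |b_1|,|b_2|\le M. \tag{5}$$

Assume (5) at step $k-1$, and consider a correction for view 1. On each fiber of $Y_1$, the function

$$b\longmapsto E\big[\sigma_1\,\psi(\theta_{k-1}+\sigma_1\alpha_{k,1}+\sigma_1b+\sigma_2b_2)\mid Y_1\big]$$

is continuous and nondecreasing. At $b=M$, the shift $\sigma_1b+\sigma_2b_2$ is nonnegative where $\sigma_1=1$ and nonpositive where $\sigma_1=-1$. The value there is thus at least $E[\sigma_1p_{k,1}\mid Y_1]=E[\sigma_1\bar p\mid Y_1]$. At $b=-M$, it is at most this quantity.

Hence the second run has the correction $\alpha_{k,1}+b_1'-b_1$ for some $b_1'(Y_1)\in[-M,M]$. On fibers where $\sigma_1$ vanishes, take $b_1'=b_1$. View 2 is treated in the same way. The update replaces $b_i$ by $(1-w_{k,i})b_i+w_{k,i}b_i'$, which proves (5).

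By Lemma 2, $B(p^*;\tilde p_n)\le B(p^*;q_u)$. Convexity in $\theta$ and (5) now give

$$\begin{aligned}B(p^*;p_n)&\le B(p^*;\tilde p_n)-E[(p_n-p^*)(\tilde\theta_n-\theta_n)]\\&\le B(p^*;q_u)+M(d_{n,1}+d_{n,2}).\end{aligned}$$

The last term tends to zero by Lemma 2. Lemmas 3 and 1 complete the proof. ∎

With three views, the shift in (5) can grow at every step, so a different argument is needed. For the rest of this section, assume (K) and $\sigma_i\equiv1$, and put $t_i=E[\bar p\mid Y_i]$. Normalize $\phi(0)=0$.

Comparing second derivatives with those of $t\log t$ gives

$$\lambda\,\Delta(p;q)\ge p\log\frac pq-p+q\ge(\sqrt p-\sqrt q)^2. \tag{6}$$

Since $\psi\le\lambda\psi'$, we also have

$$0\le\phi^*(\theta)=\int_{-\infty}^\theta\psi\le\lambda\psi(\theta). \tag{7}$$

The first lemma measures all corrections for view $i$ against one fixed weight, $t_i$.

**Lemma 4.** *If $b$ is a function of $Y_i$ with $|b|\le1$, then*

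$$E\big[t_i\,|b\,\alpha_{k,i}|\big]\le\lambda^2\Big(\sqrt{2\varepsilon_{k,i}\,E[t_ib^2]}+\varepsilon_{k,i}\Big).$$

*In particular, $t_i\alpha_{k,i}$ is integrable.*

*Proof.* Where $p_{k,i}>0$, put $\ell=\log(p_{k,i}/p_{k-1})$ and $\delta=e^{-\ell}-1+\ell$. By (K), $|\alpha_{k,i}|\le\lambda|\ell|$. By (6), $E[p_{k,i}\delta]\le\lambda\varepsilon_{k,i}$.

We have $\delta\ge\ell^2/2$ for $\ell\le0$, and $\delta\ge\ell^2/(2+\ell)$ for $\ell\ge0$. In both cases $|\ell|\le\sqrt{2\delta}+\delta$. Since $E[p_{k,i}\mid Y_i]=t_i$,

$$E[t_i|b\,\alpha_{k,i}|]=E[p_{k,i}|b\,\alpha_{k,i}|]\le\lambda E\big[p_{k,i}\,|b|\sqrt{2\delta}\big]+\lambda E[p_{k,i}\delta].$$

Apply the Cauchy-Schwarz inequality to the first term. ∎

The relative errors in the marginals of $p_n$ need not be bounded, so Lemma 4 does not apply to them directly. They become bounded after a small amount of mass is removed.

**Lemma 5. (Trimming)** *For $n\ge m$ there are sets $G_n$ and functions $b_{n,i}$ of $Y_i$, with $|b_{n,i}|\le1$, such that*

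$$E[p_n1_{G_n}\mid Y_i]=(1+b_{n,i})\,t_i\quad\text{for all } i,$$

*and such that the numbers*

$$\eta_n^2:=E[p_n1_{G_n^c}]+\sum_iE[t_ib_{n,i}^2]$$

*are summable.*

*Proof.* Let $s_i=E[p_n\mid Y_i]$ and $e_n=\max_iE(\sqrt{s_i}-\sqrt{t_i})^2$. Conditional expectation does not increase the Hellinger distance $\|\sqrt p-\sqrt q\|_2$. Compare $p_n$ with the member of $\mathcal M_i$ used in the proof of Lemma 2, and apply (6). For the parallel and sequential updates respectively, this gives

$$e_n\le\lambda m\,\varepsilon_{n+1}\qquad\text{and}\qquad e_n\le\lambda m\sum_{n-m<k\le n}\varepsilon_k .$$

So $\sum e_n<\infty$.

Let $G_n=\bigcap_i\{s_i\le2t_i\}$. Where $s_i>2t_i$, we have $s_i\le12(\sqrt{s_i}-\sqrt{t_i})^2$. Hence

$$\kappa_n:=E[p_n1_{G_n^c}]\le\sum_iE\big[s_i1_{\{s_i>2t_i\}}\big]\le12m\,e_n.$$

Let $s_i'=E[p_n1_{G_n}\mid Y_i]$. Then $0\le s_i'\le\min\{s_i,2t_i\}$. Define $b_{n,i}=s_i'/t_i-1$ where $t_i>0$, and $b_{n,i}=0$ elsewhere. Using $(\sqrt{s_i}-\sqrt{s_i'})^2\le s_i-s_i'$, we obtain

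$$E[t_ib_{n,i}^2]\le(1+\sqrt2)^2\,E\big(\sqrt{s_i'}-\sqrt{t_i}\big)^2\le12(\kappa_n+e_n).$$

Both $\kappa_n$ and $e_n$ are summable. ∎

**Theorem 2. (Any number of marginals)** *Assume (K), and let $\sigma_i\equiv1$ for $i=1,\dots,m$. Then, for either update, $B(p^*;p_n)\to0$ and $\|p_n-p^*\|_1\to0$.*

*Proof.* Fix $u=\sum_iu_i(Y_i)\in\mathcal U$, and write $\theta_u=\theta_0+u$. Pointwise,

$$\Delta(p^*;p_n)-\Delta(p^*;q_u)=\phi^*(\theta_n)-\phi^*(\theta_u)-p^*(\theta_n-\theta_u).$$

On $G_n\cap\{p_n>0\}$, convexity gives $\phi^*(\theta_n)-\phi^*(\theta_u)\le p_n(\theta_n-\theta_u)$. Elsewhere, (7) bounds the same difference by $\lambda p_n$. Therefore

$$B(p^*;p_n)\le B(p^*;q_u)+\lambda\eta_n^2+E\big[(p_n1_{G_n}-p^*)(\theta_n-\theta_u)\big].$$

Now expand

$$\theta_n-\theta_u=\sum_{k\le n}\sum_iw_{k,i}\alpha_{k,i}-\sum_iu_i .$$

Each summand is a function of a single $Y_i$. It is integrable against both $p^*$ and $p_n1_{G_n}$, by Lemmas 4 and 5. Conditioning each summand on its own $Y_i$ yields

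$$\begin{aligned}B(p^*;p_n)\le{}&B(p^*;q_u)+\lambda\eta_n^2-\sum_iE[t_ib_{n,i}u_i]\\&+\sum_{k\le n}\sum_iw_{k,i}E[t_ib_{n,i}\alpha_{k,i}].\end{aligned} \tag{8}$$

The functions $b_{n,i}$ are bounded by 1 and tend to zero in $L^2(t_i\mu)$. Hence $E[t_ib_{n,i}f]\to0$ for each fixed $f\in L^1(t_i\mu)$. For any fixed $K$, the terms of (8) involving $u_i$, and those with $k\le K$, therefore tend to zero.

Put $\rho_K=\sum_{k>K}\varepsilon_k$. The weights $w_{k,i}$ with $k\le n$ sum to $n$. By Lemma 4 and the Cauchy-Schwarz inequality, the terms with $k>K$ total at most

$$\lambda^2\Big(\sqrt{2n\eta_n^2\,\rho_K}+\rho_K\Big).$$

Because $\sum\eta_n^2<\infty$, we have $n\eta_n^2\to0$ along a subsequence. Since $B(p^*;p_n)$ is monotone, passing to this subsequence in (8) gives

$$\lim_nB(p^*;p_n)\le B(p^*;q_u)+\lambda^2\rho_K.$$

Let $K\to\infty$, and take the infimum over $u$. Lemma 3 shows that the limit is zero. Convergence in $L^1$ follows from (6) and the boundedness of $\|p_n\|_1$. ∎

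**Corollary 1. (Iterative proportional fitting)** *Let $R$ be a probability measure on a standard Borel space, and prescribe laws for finitely many measurable maps $Y_1,\dots,Y_m$ into standard Borel spaces. Suppose that some probability measure $P$ gives these laws and has KL divergence $D(P\|R)<\infty$. Let $P^*$ minimize $D(\cdot\|R)$ among such measures. Then the iterates $P_n$ of iterative proportional fitting, started at $R$, satisfy $D(P^*\|P_n)\to0$. In particular, they converge to $P^*$ in total variation.*

*Proof.* Apply Theorem 2 with $\mu=R$, $q_0=1$ and $\phi(t)=t\log t$. The sequential step multiplies $p_{k-1}$ by $t_i/E[p_{k-1}\mid Y_i]$. ∎

The theorems also justify using IS for the forward projection in AM-IS, when the features are all functions of the given views.

**Corollary 2.** *Under the hypotheses of Theorem 1 or Theorem 2, $B(\bar p;p_n)\to\inf_{u\in\mathcal U}B(\bar p;q_u)$.*

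*Proof.* Subtracting (3) for $p=p^*$ from (3) for $p=\bar p$ shows that $(\bar p-p^*)\sigma_i\alpha_{k,i}$ is integrable with mean zero. So $B(\bar p;q)-B(p^*;q)$ takes the same value at every $q=p_n$ and at every $q=q_u$. Now use $B(p^*;p_n)\to0$ and Lemma 3. ∎

## 5 Failure of iterative scaling with three views

Three views allow a correction to be the sum of two earlier ones. We use this to make corrections grow like the Fibonacci numbers, on sets whose measures shrink at the same rate. The resulting disturbance moves outward forever and keeps most of its divergence.

**Theorem 3.** *Let $I=(0,\beta)$ with $\beta\le\infty$. Suppose that $\phi'(t)\to-\infty$ as $t\to0$, with $|\phi'(t)|=O(t^{-N})$ for some $N$. If $\beta<\infty$, suppose also that $\phi'(t)\to\infty$ as $t\to\beta$. Then there is an instance with three views such that:*

1. *$\bar p=p^*$ is a constant in $I$, and $q_0$ takes finitely many values;*
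2. *every step of sequential IS is well defined, but no subsequence of $(p_k)$ converges to $p^*$, even weakly in $L^1$.*

*If $\beta=1$ and $\phi(t)=\phi(1-t)$, all signs can be taken equal to $1$. In either case one can take $\mathcal X=[0,1]^3$, with $\mu$ absolutely continuous and the $Y_i$ equal to the coordinates.*

*Proof.* Choose $\tau\in I$ with $2\tau\le\beta$, and put $\bar p=\tau$. Define

$$g(v)=\tau^{-1}\Delta\big(\tau;\psi(\phi'(\tau)+v)\big),\qquad\text{so that}\quad g'(v)=\tau^{-1}\psi(\phi'(\tau)+v)-1 .$$

The function $g$ is nonnegative and strictly convex, with $g(0)=0$. Its derivative increases from $-1$ to $\beta/\tau-1\ge1$. Hence, for some constant $C_1$,

$$g'>-1,\qquad g(v)\le|v|\ \text{ for } v\le0,\qquad g(v)\ge0.9|v|-C_1. \tag{9}$$

If the domain of $g$ is bounded above, then $g'\to\infty$ at its endpoint.

*The instance.* Let $r=(\sqrt5-1)/2$, so that $r+r^2=1$. Introduce real variables $z_0,z_1,\dots$, and assign $z_j$ to the view $i\equiv j-1\pmod 3$. The space $\mathcal X$ has one atom for each of the following linear forms:

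- the forms $-z_0$ and $-z_1$, each with weight $1/10$;
- for $j\ge2$, the form $T_j=z_j-z_{j-1}-z_{j-2}$, with weight $m_j=r^jc_j$, where $c_j=1+1/(10j)$.

Let $\mu$ be proportional to these weights. Each form contains at most one variable from each view. Let $Y_i$ be the index of that variable, and let $\sigma_i$ be its coefficient. If there is no such variable, put $Y_i=*$ and $\sigma_i=0$.

A vector $z$ defines a model by setting $\theta$ equal to $\phi'(\tau)$ plus the value of the form at each atom. Its divergence $B(\tau;\psi(\theta))$ is proportional to

$$F(z)=\tfrac1{10}g(-z_0)+\tfrac1{10}g(-z_1)+\sum_{j\ge2}m_j\,g(T_j).$$

Equation (1) says that each variable of the active view is replaced by the minimizer of $F$ in that variable. These variables occur in disjoint finite sets of terms. By the properties of $g$, each minimizer exists and is unique.

Let $q_0$ correspond to $z_0=z_1=M$, with all other variables zero. Here $M$ is a large constant chosen below. Since $\theta_0-\phi'(\tau)\in\mathcal U$, every feasible $p$ satisfies $B(p;q_0)=B(p;\tau)+B(\tau;q_0)$. Thus $p^*=\tau$.

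Initially $T_2=-2M$, $T_3=-M$, and the other $T_j$ vanish. As $2r^2+r^3=1$, (9) bounds the initial value of $F$ by $1.3M$. No step increases $F$, so

$$F(z)\le1.3M\quad\text{at all times}. \tag{10}$$

*The moving front.* Call step $k$ time $n=k+1$. At time $n\ge2$, the variables $z_j$ with $j\equiv n\pmod3$ are updated. After this update, $z_j=0$ for all $j>n$. Indeed, by induction, a variable with $j\ge n+3$ occurs only in forms that are still zero, so it does not move.

Let $y_n$ be the value given to $z_n$ at time $n$, and put $y_0=y_1=M$. At time $n$, the variables $z_{n-1}$ and $z_{n-2}$ still equal $y_{n-1}$ and $y_{n-2}$. The optimality condition for $z_n$ gives

$$m_ng'(T_n)=m_{n+1}g'(T_{n+1})+m_{n+2}g'(T_{n+2})>-(m_{n+1}+m_{n+2})\ge-r^nc_{n+1}.$$

Hence $g'(T_n)>-1+\delta_n$, where

$$\delta_n=1-\frac{c_{n+1}}{c_n}\ge\frac1{20n(n+1)}.$$

It follows that

$$y_n\ge y_{n-1}+y_{n-2}-R_n,\qquad R_n=\phi'(\tau)-\phi'(\tau\delta_n).$$

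The numbers $R_n$ grow at most polynomially and do not depend on $M$. So $C_0=\sum_{n\ge2}r^nR_n$ is finite.

Put $A_n=r^ny_n+r^{n+1}y_{n-1}$. Then $A_1=M$, and the last inequality gives $A_n\ge A_{n-1}-r^nR_n$. Therefore

$$A_n\ge M-C_0\quad\text{for all } n. \tag{11}$$

*The first two variables cannot return to zero.* Consider $z$ just after time $n$, and put $a=rz_1+r^2z_0$. Using $r+r^2=1$, the sums telescope:

$$\sum_{j=2}^nr^jT_j=A_n-a,\qquad\sum_{j>n}r^jT_j=-A_n.$$

Thus $\sum_{j\ge2}r^j|T_j|\ge2A_n-a$. Since $m_j\ge r^j$ and $\sum_{j\ge2}r^j=1$, the bounds (9), (10) and (11) give

$$1.3M\ge F(z)\ge0.9\,(2M-2C_0-a)-C_1.$$

So $a\ge\frac59M-2C_0-\frac{10}9C_1$. For large $M$ this is at least $M/2$.

As $a$ is a convex combination of $z_0$ and $z_1$, one of them is at least $M/2$. At every step, therefore,

$$p_k\le\psi(\phi'(\tau)-M/2)<\tau$$

on one of the first two atoms. This proves assertion 2.

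*Removing the signs.* Suppose $\beta=1$ and $\phi(t)=\phi(1-t)$, and take $\tau=1/2$. Then $\psi-\frac12$ is odd. Replace each atom $x$ by two atoms $(x,s)$, with $s=\pm1$, each of half the weight. Define unsigned views and an initial point by

$$\hat Y_i(x,s)=\big(Y_i(x),\,s\sigma_i(x)\big),\qquad\hat\theta_0(x,s)=s\,\theta_0(x).$$

The function $s\sigma_i\alpha_{k,i}$ depends only on $\hat Y_i$. By oddness, it solves (1) for the new instance whenever $\hat\theta_{k-1}=s\theta_{k-1}$. By uniqueness, the new run is $\hat\theta_k=s\theta_k$. Its initial point $\hat\theta_0$ is again a sum of bounded functions of the views, so $p^*=1/2$ and the same failure occurs.

*Continuous variables.* Assign disjoint subintervals of $[0,1]$ to the values of each view. Spread the mass of each atom uniformly over the product of its three intervals. Distinct atoms give disjoint boxes, and the conditional distribution over boxes given a coordinate is the original one. The run is therefore unchanged. ∎

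Theorem 3 applies to Examples 1, 3 and 4. It uses infinitely many features, so it does not contradict the finite-feature statement in [21].

With unsigned views, sequential IS is exact backfitting of a generalized additive model [14] at the population level. In these terms, additive Poisson regression converges for any finite number of covariates. Additive logistic regression with success probabilities in $(0,1)$ converges for two covariates, but it can fail for three.

We can now classify the jointly convex divergences, the class assumed in [21]. We use two published facts.

- For three times differentiable $\phi$ with $\phi''>0$, the function $\Delta$ is jointly convex if and only if $1/\phi''$ is concave [2].
- Cyclic orthogonal projections onto finitely many closed subspaces of a Hilbert space converge in norm to the projection onto their intersection [13].

**Theorem 4.** *Let $\phi$ be three times differentiable, with $\phi''>0$, $\phi'(I)=\mathbb R$ and $\Delta$ jointly convex. Fix $m$. The following are equivalent:*

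1. *Sequential IS converges to $p^*$ in $L^1$ for every instance with $m$ signed views and $\bar p\in I$ almost everywhere.*
2. *Either $m\le2$, or $\phi$ is quadratic.*

*Proof.* Put $V=1/\phi''$. Being concave, $V$ grows at most linearly, so (G) holds. Theorem 1 covers $m=2$, and for $m=1$ a single step suffices.

If $\phi$ is quadratic, then $q_0-\bar p\in L^2$. Each step projects $p_{k-1}-\bar p$ orthogonally onto the closed subspace $\{f:E[\sigma_if\mid Y_i]=0\}$. Halperin's theorem gives convergence.

Suppose now that $m\ge3$ and $\phi$ is not quadratic. A positive concave function on $\mathbb R$ is constant, so $I\ne\mathbb R$. After a translation and possibly a reflection, both of which preserve the problem, $I=(0,\beta)$. Concavity gives $V(t)\ge V(\tau)t/\tau$ for $0<t\le\tau$. Hence $|\phi'(t)|=O(\log(1/t))$ near zero, and Theorem 3 applies. For $m>3$, repeat the third view; the additional steps do nothing. ∎

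## 6 Summary

We have studied iterative scaling when each view contributes all functions of a variable as features. The table lists the outcome for the sequential update on the four divergences considered in [21]. It assumes a target in the interior of $I$, at finite divergence from the default model.

| Divergence | Two views, signs allowed | Three or more marginals | Three or more signed views |
|---|---|---|---|
| Quadratic | converges [13] | converges [13] | converges [13] |
| Generalized KL | converges | converges | can fail |
| Bernoulli entropy | converges | can fail | can fail |
| Itakura-Saito | not covered | not covered | can fail |

For KL with marginal constraints, the interior assumption is unnecessary, and finite divergence alone suffices.

These results concern the scaling loop and make no claim about the outer, generally nonconvex, loop of AM-IS. Two questions remain open. One is whether the parallel update can also fail with three views. The other is whether Theorem 2 extends to divergences on the half-line that do not satisfy (K). The original projection method for Bregman divergences is due to Bregman [1].
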